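# Abnormal equality-constrained problems: sharp growth rates of the optimal value under square-root stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arutyunov and Izmailov proved that the optimal value of a perturbed equality-constrained problem increases at most linearly if the quadratic part of the constraints has a regular zero, although the feasible set may move like the square root of the perturbation. For finite-dimensional problems with $C^3$ data, we determine what remains of this bound without a regular zero. Suppose that the first two derivatives of the constraints guarantee square-root stability of the feasible set, whatever the higher-order terms and the parametrization. Then the best exponent in the upper bound is $1$ in corank at most two, $2/3$ in corank three, and $1/2$ in every larger corank. If square-root stability is assumed only for the given constraints, with right-hand side perturbations included, the exponent drops to $1/2$ already in corank three. All these exponents are attained by polynomial problems with quadratic growth.

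**Key words.** parametric optimization – optimal value function – abnormal point – 2-regularity – quadratic mapping – topological degree

*Mathematics Subject Classification:* 90C31, 49K40

## 1. Introduction. The case of a regular zero

We study how fast the optimal value of an equality-constrained problem can increase when the problem is perturbed at an abnormal point. A notable result of [3] is that the linear upper bound known for normal problems survives in a large class of abnormal ones. Our purpose is to find the exact limits of this phenomenon.

Let $\Sigma$, $X$ and $Y$ be finite-dimensional Euclidean spaces, and consider the problem

$$\text{minimize } f(\sigma,x)\quad\text{subject to } x\in D(\sigma)=\{x\in X\mid F(\sigma,x)=0\},\tag{1}$$

where $f:\Sigma\times X\to\mathbf R$ and $F:\Sigma\times X\to Y$ are of class $C^3$ near $(0,0)$. We assume that $x=0$ is a local solution for $\sigma=0$, and that $f(0,0)=0$. Fix a small closed ball $B$ centered at $0$ on which this solution is global, and set

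$$\omega(\sigma)=\inf_{x\in D(\sigma)\cap B}f(\sigma,x).$$

Thus $\omega(0)=0$. The *quadratic growth condition* (QGC) means that $f(0,x)\ge\gamma\|x\|^2$ for some $\gamma>0$ and all $x\in D(0)$ near $0$.

Put $A=\frac{\partial F}{\partial x}(0,0)$, $K=\ker A$ and $Y_2=(\operatorname{im}A)^\perp$, and let $P$ be the orthogonal projector onto $Y_2$. The number $k=\dim Y_2$ is the *corank*; the solution is *abnormal* if $k>0$. Define

$$Q:K\to Y_2,\quad Q(\xi)=\tfrac12P\frac{\partial^2F}{\partial x^2}(0,0)[\xi,\xi],\qquad b(\sigma)=-P\frac{\partial F}{\partial\sigma}(0,0)\sigma.\tag{2}$$

We are concerned with the relation between the estimates

$$\operatorname{dist}(0,D(\sigma))=O\big(\|\sigma\|+\|b(\sigma)\|^{1/2}\big)\tag{3}$$

and

$$\omega(\sigma)\le O(\|\sigma\|^\theta)\tag{4}$$

as $\sigma\to0$. Estimate (3), which we call *square-root stability*, includes the assertion that $D(\sigma)\ne\emptyset$. The principal hypothesis of [3] can be stated as follows.

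**(H1)** *The mapping $Q$ has a regular zero, that is, a point $h\in K$ with $Q(h)=0$ and $\operatorname{im}Q'(h)=Y_2$.*

The following facts are known.

- Estimate (3) holds under (H1), and also under a hypothesis (H2) on the Morse indices of the forms $\langle\lambda,Q\rangle$ [3, Theorems 1 and 2].
- Since $f$ is locally Lipschitzian, (3) gives (4) with $\theta=1/2$.
- Under (H1), estimate (4) holds with $\theta=1$, even if there is no Lagrange multiplier [3, Theorem 7].
- If a Lagrange multiplier exists, (3) alone gives $\theta=1$; see the proof of [3, Theorem 8]. This covers (H2).

So under either hypothesis, the exponent for the value is twice the exponent for the feasible set. One may ask whether this is a general law for equality constraints. To make the question precise, we introduce two hypotheses.

**(H3)** *Estimate* (3) *holds for the family $F(\sigma,x)-y$, with $(\sigma,y)\in\Sigma\times Y$ as the parameter.*

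**(H4)** *Estimate* (3) *holds for every $C^3$ family $\tilde F$, with any finite-dimensional parameter space, such that $\tilde F(0,\cdot)$ and $F(0,\cdot)$ have the same Taylor polynomial of degree two at $0$.*

In each case $b$ is computed for the family in question. By its definition, (H4) is the weakest assumption on the first two derivatives of $F(0,\cdot)$ that guarantees (3). It follows from (H1) and from (H2), and it implies (H3).

We prove that the best exponent in (4), over all problems of a given corank, is as follows (Theorem 3).

| | $k\le2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|
| under (H3) | $1$ | $1/2$ | $1/2$ |
| under (H4) | $1$ | $2/3$ | $1/2$ |

Thus the linear bound needs only square-root stability in coranks one and two. From corank four on, square-root stability gives nothing beyond the trivial bound.

Related results rest on other assumptions. Lipschitz estimates for optimal control costs were obtained by Agrachev and Lee [1, Theorem 5.5] when all abnormal multipliers have infinite index; see [11] for recent work with a finite index bound. Such conditions force a regular zero of $Q$ [2, Chapter 20]. Stability results for more general constraints, under sufficient optimality conditions, can be found in [4, 9]. Surjectivity of quadratic mappings, its stability, and inverse function theorems based on the degree were studied by Arutyunov and Zhukovskiy [5]. We know of no earlier result on the best exponent in (4) under (H3) or (H4).

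Two ideas are borrowed. Comparing feasible points near $\xi$ and $-\xi$ is the device used in [3, Theorem 7]. Solving equations by means of the degree of their leading part is classical; for powers of a quaternion it goes back to Eilenberg and Niven [8].

## 2. Preliminaries

For $k=0$, the implicit function theorem gives (H4), and (4) with $\theta=1$. In Sections 2 and 3 we take $k\ge1$. We use the standard properties of the Brouwer degree [7].

### 2.1. Reduction to the kernel

By the implicit function theorem, the solutions of $(I-P)F(\sigma,x)=0$ near $(0,0)$ have the form

$$x=x(\sigma,v)=v+u(\sigma,v),\qquad v\in K,\quad u(\sigma,v)\in K^\perp,$$

where $u$ is of class $C^3$ and $u(\sigma,v)=O(\|\sigma\|+\|v\|^2)$. Put $G(\sigma,v)=F(\sigma,x(\sigma,v))\in Y_2$ and $g(\sigma,v)=f(\sigma,x(\sigma,v))$. Taylor's formula gives

$$G(\sigma,v)=Q(v)-b(\sigma)+O(\|\sigma\|^2+\|\sigma\|\|v\|+\|v\|^3),\tag{5}$$

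$$g(\sigma,v)=\langle c,v\rangle+O(\|\sigma\|+\|v\|^2)\tag{6}$$

with some $c\in K$.

We shall verify (H4) by means of the following condition.

**(H5)** *There is a bounded relatively open subset $U$ of a $k$-dimensional affine subspace of $K$ such that $Q\ne0$ on the relative boundary of $U$ and $\deg(Q,U,0)\neq0$.*

A small $k$-dimensional ball through a regular zero shows that (H1) implies (H5).

**Lemma 1.** *Hypothesis (H5) implies (H4).*

*Proof.* All families in (H4) have the same $Q$, so it suffices to prove (3) for $F$. For $\sigma\ne0$ put $t=M(\|\sigma\|+\|b(\sigma)\|^{1/2})$ with $M\ge1$. By (5),

$$t^{-2}G(\sigma,t\xi)=Q(\xi)+O(M^{-1}+t)$$

uniformly on the closure of $U$. Fix $M$ large. For small $\sigma$, the left-hand side has the same degree on $U$ as $Q$, so it vanishes at some $\xi\in U$. Then $x(\sigma,t\xi)\in D(\sigma)$, and this point has norm $O(t)$. □

**Lemma 2.** (a) *If (H3) holds, then $Q(K)=Y_2$.*

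(b) *Assume that (H4) holds, and let $G_*:K\to Y_2$ be a $C^3$ mapping with $G_*(v)=Q(v)+O(\|v\|^3)$. Then for all small $y\in Y_2$, the equation $G_*(v)=y$ has a solution with $\|v\|=O(\|y\|^{1/2})$.*

*Proof.* (a) For $d\in Y_2$ and small $t>0$, the equation $G(0,v)=t^2d$ has a solution $v=O(t)$. By (5), every limit point $\xi$ of $v/t$ satisfies $Q(\xi)=d$.

(b) Let $\pi$ be the orthogonal projector onto $K$. Hypothesis (H4) applies to the family

$$\tilde F(y,x)=F(0,x)+G_*(\pi x)-G(0,\pi x)-y,\qquad y\in Y_2.$$

The added terms lie in $Y_2$. Hence the small zeros of $\tilde F(y,\cdot)$ are exactly the points $x(0,v)$ with $G_*(v)=y$. □

### 2.2. Quadratic mappings onto the line and the plane

The next lemma is elementary; see [5] for a broader study of surjective quadratic mappings. We identify $\mathbf R^2$ with $\mathbf C$.

**Lemma 3.** *Let $\Pi$ be a quadratic mapping of $K$ onto $\mathbf R$ or onto $\mathbf R^2$.*

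(a) *Every $d\ne0$ has a preimage $\xi$ at which $\Pi'(\xi)$ is onto.*

(b) *Either $\Pi$ has a regular zero, or its target is $\mathbf R^2$ and, in suitable linear coordinates, its restriction to some plane in $K$ is $z\mapsto z^2$.*

*Proof.* For a scalar form, (a) follows from $\Pi'(\xi)\xi=2\Pi(\xi)$. An indefinite form has a regular zero, which gives (b). Now let $\Pi=(\Pi_1,\Pi_2)$.

(a) We may take $d=(0,1)$. Choose $\xi$ with $\Pi(\xi)=d$. Since $\Pi'(\xi)\xi=2d$, it is enough to have $\Pi_1'(\xi)\ne0$. If $\Pi_1'(\xi)=0$, take a regular zero $h$ of the indefinite form $\Pi_1$. For small $t\ne0$, the point $\xi+th$ is a regular zero of $\Pi_1$ at which $\Pi_2>0$. It remains to rescale this point.

(b) Choose $u,v$ with $\Pi(u)=(1,0)$, $\Pi(v)=(-1,0)$, and $\Pi'(u)$ onto. These vectors are independent, and

$$\Pi(\alpha u+\beta v)=(\alpha^2-\beta^2+2p\alpha\beta,\ 2q\alpha\beta)$$

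for some $p,q$. If $q\ne0$, this is an invertible linear image of $(\alpha+i\beta)^2$.

If $q=0$, then $\Pi_2$ vanishes on the plane spanned by $u,v$, and $\Pi_1$ has two independent zeros in this plane. Since $\Pi_2'(u)\ne0$, one of these zeros, say $h$, satisfies $\Pi_2'(h)\ne0$. The functional $\Pi_2'(h)$ vanishes on the plane and $\Pi_1'(h)$ does not. Hence they are independent, and $h$ is a regular zero. □

### 2.3. Values of finite order

The following notion measures how closely a solution of $Q(\xi)=d$ can be located when $Q$ is known only approximately.

**Definition 1.** *A vector $\bar d\in Y_2\setminus\{0\}$ is a* value of order $m$ *of $Q$ if there are $C>0$ and $\bar\varepsilon>0$ with the following property. For every $d$ close enough to $\bar d$ and every $\varepsilon\in(0,\bar\varepsilon]$, there is a compact set $\Omega\subset\{\xi\in K\mid\|\xi\|\le C\}$ such that:*

(i) *$\operatorname{diam}\Omega\le C\varepsilon^{1/m}$;*

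(ii) *every continuous $H:\Omega\to Y_2$ with $\|H-Q\|\le\varepsilon$ on $\Omega$ takes the value $d$.*

A value of order $m$ also has every larger order. Linear changes of coordinates in $Y_2$ affect only the constants.

**Lemma 4.** (a) *If $Q(\xi)=\bar d$ and $Q'(\xi)$ is onto, then $\bar d$ has order $1$.*

*In* (b) *and* (c), *let $k=3$ and $\bar d=(0,0,1)$.*

(b) *Suppose that a smooth $K$-valued mapping $\Xi$, defined near $(0,1)\in\mathbf C\times\mathbf R$, satisfies $Q(\Xi(z,y))=(z^2,y)$. Then $\bar d$ has order $2$.*

(c) *Suppose that a smooth $K$-valued mapping $\Xi$, defined near $(\bar\tau,0,1)\in\mathbf R^3$, satisfies*

$$Q(\Xi(\tau,y_2,y_3))=(\psi(\tau,y_2,y_3),\,y_2,\,y_3),$$

*where $\psi(\cdot,0,1)$ has a zero of multiplicity $j\in\{1,3\}$ at $\bar\tau$. Then $\bar d$ has order $3$.*

*Proof.* (a) Let $\Xi$ be a smooth right inverse of $Q$ near $\bar d$. Take for $\Omega$ the image under $\Xi$ of the ball $\|y-d\|\le\varepsilon$. The mapping $y\mapsto d+y-H(\Xi(y))$ sends this ball into itself, and a fixed point gives (ii).

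(b) Write $d=(z_0^2,d_3)$. Choose $\rho\in\{2\sqrt\varepsilon,6\sqrt\varepsilon\}$ so that $\big|2|z_0|-\rho\big|\ge2\sqrt\varepsilon$. On the circle $|z-z_0|=\rho$ we then have $|z^2-z_0^2|\ge4\varepsilon$. Consequently $\|Q\circ\Xi-d\|>\varepsilon$ on the boundary of the cylinder

$$|z-z_0|\le\rho,\qquad|y-d_3|\le2\varepsilon.$$

The degree of $Q\circ\Xi$ on this cylinder at $d$ is $1$ or $2$. The image of the cylinder under $\Xi$ is the required set.

(c) Fix a small box about $(\bar\tau,0,1)$ on which $|\partial^j\psi/\partial\tau^j|\ge c_0>0$ and the partial derivatives of $\psi$ in $y_2,y_3$ are bounded by $L$. At the ends of its $\tau$-interval, $\psi(\cdot,0,1)$ has opposite signs.

Put $L'=2L+1$ and $\chi(\tau)=\psi(\tau,d_2,d_3)-d_1$. For $d$ near $\bar d$ and small $\varepsilon$, the values of $\chi$ at these ends have opposite signs and moduli greater than $L'\varepsilon$. Hence there is a subinterval $J$ on which $|\chi|\le L'\varepsilon$, with $\chi=L'\varepsilon$ at one end and $\chi=-L'\varepsilon$ at the other. The $j$-th finite difference with step $|J|/j$ gives

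$$c_0(|J|/j)^j\le2^jL'\varepsilon,$$

so $|J|=O(\varepsilon^{1/3})$.

Let $\Omega$ be the image under $\Xi$ of the box

$$J\times[d_2-\varepsilon,d_2+\varepsilon]\times[d_3-\varepsilon,d_3+\varepsilon].$$

Each component of $H\circ\Xi-d$ is nonnegative on one face of the corresponding pair of opposite faces, and nonpositive on the other. The Poincaré–Miranda theorem gives (ii). □

## 3. Upper bounds

We first convert the order of the values of $Q$ into a bound on $\omega$. Since $Q$ is even, one set $\Omega$ yields two feasible points that are nearly opposite.

**Proposition 1.** *Assume that* (3) *holds and that every unit vector in $Y_2$ is a value of order $m\ge1$ of $Q$.*

*Then* (4) *holds with $\theta=\frac12+\frac1{2m}$.*

*Proof.* By compactness, the constants $C$ and $\bar\varepsilon$ in Definition 1 can be chosen the same for all unit vectors $d$. Let $\sigma\neq0$, and put $s=\|b(\sigma)\|^{1/2}$, so that $s^2=O(\|\sigma\|)$. Fix $M\ge1$, to be specified below.

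If $s\le M\|\sigma\|$, then (3) gives a feasible point of norm $O(\|\sigma\|)$. Hence $\omega(\sigma)\le O(\|\sigma\|)$.

If $s>M\|\sigma\|$, put $d=b(\sigma)/s^2$ and

$$H_\pm(\xi)=d+s^{-2}G(\sigma,\pm s\xi).$$

By (5), on the ball $\|\xi\|\le C$,

$$\|H_\pm-Q\|\le\varepsilon:=C_1\|\sigma\|/s,$$

with $C_1$ independent of $M$ and $\sigma$. Take $M\ge C_1/\bar\varepsilon$, and let $\Omega$ correspond to $d$ and $\varepsilon$. There are $\xi_+,\xi_-\in\Omega$ with $H_\pm(\xi_\pm)=d$.

For small $\sigma$, both points $x(\sigma,\pm s\xi_\pm)$ belong to $D(\sigma)\cap B$. By (6),

$$\begin{aligned}
2\omega(\sigma)&\le g(\sigma,s\xi_+)+g(\sigma,-s\xi_-)\\
&=s\langle c,\xi_+-\xi_-\rangle+O(\|\sigma\|)\\
&=O\big(s^{1-1/m}\|\sigma\|^{1/m}+\|\sigma\|\big)=O\big(\|\sigma\|^{1/2+1/(2m)}\big).
\end{aligned}$$

□

**Theorem 1.** *Assume that $k\le2$.*

*Then (H3), (H4), (H5) and the equality $Q(K)=Y_2$ are equivalent, and they imply* (4) *with $\theta=1$.*

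*Proof.* If $Q$ is onto, Lemma 3(b) gives (H5), because $z\mapsto z^2$ has degree $2$. Lemmas 1 and 2(a) close the cycle of implications. By Lemmas 3(a) and 4(a), every unit vector is a value of order $1$, so Proposition 1 applies with $m=1$. □

In corank three, all preimages of a value can be singular. The next proposition shows that (H4) nevertheless limits the degeneracy.

**Proposition 2.** *Assume that $k=3$ and (H4) holds.*

*Then every unit vector in $Y_2$ is a value of order $3$ of $Q$.*

*Proof.* Choose orthonormal coordinates in which the given vector is $e_3=(0,0,1)$. Write $Q=(\Pi,Q_3)$ with $\Pi=(Q_1,Q_2)$, and set

$$Z=\{\xi\in K\mid\Pi(\xi)=0,\ Q_3(\xi)=1\}.$$

By Lemma 2(a), $\Pi$ is onto and $Z\neq\emptyset$. For $\xi\in Z$ we have $Q'(\xi)\xi=2e_3$. Hence $Q'(\xi)$ is onto exactly when $\Pi'(\xi)$ has rank two.

*Step 1. Points of rank two or zero.* If $\Pi'(\xi)$ has rank two for some $\xi\in Z$, apply Lemma 4(a).

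Suppose that $\Pi'(\xi)=0$ for some $\xi\in Z$. Then $\Pi(a\xi+\eta)=\Pi(\eta)$ for all $a$ and $\eta$. If $\Pi$ has a regular zero $h$, then for small $t\neq0$ a multiple of $\xi+th$ is a point of $Z$ of rank two.

Otherwise, Lemma 3(b) provides a plane on which $\Pi$ is $z\mapsto z^2$ in suitable coordinates. For $z$ in this plane, the equation $Q_3(a\xi+z)=y$ determines a smooth function $a(z,y)$ with $a(0,1)=1$. Lemma 4(b) applies to $\Xi(z,y)=a(z,y)\xi+z$.

From now on we may assume that $\Pi'$ has rank one at every point of $Z$.

*Step 2. Coordinates near a point of $Z$.* Fix $\xi\in Z$. Rotate the first two coordinates of $Y_2$ so that $Q_1'(\xi)=0$ and $Q_2'(\xi)\ne0$. Write $Q_i[\cdot,\cdot]$ for the symmetric bilinear form of $Q_i$.

Choose $w$ with $Q_2[\xi,w]=1/2$. Subtracting a multiple of $\xi$ from $w$, we can also arrange that $Q_2(w)=0$. Let $E$ be the $Q_2$-orthogonal complement of $\operatorname{span}\{\xi,w\}$. The formula

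$$\xi'=a\big(\xi+\eta+(y-Q_2(\eta))w\big),\qquad a,y\in\mathbf R,\quad\eta\in E,\tag{7}$$

defines coordinates near $\xi$, which corresponds to $(a,\eta,y)=(1,0,0)$. For every point of the form (7),

$$Q_2(\xi')=a^2y,\qquad Q_1(\xi')=a^2\varphi(\eta,y),\qquad\varphi(\eta,y)=Q_1\big(\eta+(y-Q_2(\eta))w\big).\tag{8}$$

In particular,

$$\varphi_0(\eta):=\varphi(\eta,0)=Q_1(\eta)-2Q_2(\eta)Q_1[\eta,w]+Q_2(\eta)^2Q_1(w)\tag{9}$$

is a polynomial of degree at most four.

*Step 3. A change of sign gives order three.* Suppose that, for some $\xi\in Z$, the polynomial $\varphi_0$ takes both signs in every neighborhood of $0$. Join two points near $0$ where it has opposite signs by a segment $\eta(\tau)$. The polynomial $\varphi_0(\eta(\tau))$ has a root $\bar\tau$ of odd multiplicity in this segment. Its degree is at most four, so this multiplicity is $1$ or $3$.

Let $\kappa(\tau,y)$ be the value of $Q_3$ at the point (7) with $a=1$ and $\eta=\eta(\tau)$. If the segment is close enough to $0$, then $\kappa(\bar\tau,0)>0$. By the implicit function theorem, the equations

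$$a^2y=y_2,\qquad a^2\kappa(\tau,y)=y_3$$

determine $a>0$ and $y$ as smooth functions of $(\tau,y_2,y_3)$ near $(\bar\tau,0,1)$. Substitution in (7) gives a mapping $\Xi$ as in Lemma 4(c), with

$$\psi(\tau,0,1)=\varphi_0(\eta(\tau))/\kappa(\tau,0).$$

Thus $e_3$ has order $3$. It remains to show that the other possibilities contradict (H4).

*Step 4. The polynomial $\varphi_0$ is not identically zero.* Suppose that $\varphi_0\equiv0$ for some $\xi\in Z$. The three terms of (9) are homogeneous of different degrees, so each vanishes on $E$. If $Q_2$ did not vanish on $E$, we would get $Q_1\equiv0$, which is impossible since $\Pi$ is onto. Hence both $Q_1$ and $Q_2$ vanish on $E$.

For $v=a\xi+\beta w+\eta$ it follows that

$$\Pi(v)=\beta Nv,\qquad Nv=\big(2Q_1[\eta,w]+\beta Q_1(w),\ a\big).$$

The linear mapping $N$ is onto because $\Pi$ is. At a point of $\ker N$ we have $\Pi=0$, and $\Pi'=\beta N$ has rank zero or two. No such point lies in $Z$. By homogeneity, $Q_3\le0$ on $\ker N$.

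Let $R$ be the rotation of $\mathbf R^2$ through a right angle, and put

$$G_*(v)=\big((\beta I+\|v\|^2R)Nv,\ Q_3(v)\big).$$

Then $G_*(v)=Q(v)+O(\|v\|^3)$. For $v\ne0$ the matrix $\beta I+\|v\|^2R$ is invertible, so the first two components of $G_*$ vanish together only on $\ker N$. Therefore $G_*$ omits $te_3$ for all $t>0$. This contradicts Lemma 2(b).

*Step 5. The sign cannot be locally constant at every point of $Z$.* In the remaining case, for every $\xi\in Z$ the polynomial $\varphi_0$ is not identically zero and does not change sign near $0$. Reversing the first coordinate axis if necessary, we have $\varphi_0\ge0$ near $0$. Let $\lambda(\xi)\in\mathbf R^2$ be the unit vector of that axis. It is orthogonal to $\operatorname{im}\Pi'(\xi)$.

Since $\frac{\partial\varphi}{\partial y}(0,0)=0$, for each $\delta>0$ we have $\varphi(\eta,y)\ge-\delta|y|$ near $(0,0)$. By (8), for each $\delta>0$,

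$$\langle\lambda(\xi),\Pi(\xi')\rangle\ge-\delta\|\Pi(\xi')\|\quad\text{for all }\xi'\text{ close enough to }\xi.\tag{10}$$

We claim that $\lambda$ is continuous on $Z$. The line spanned by $\lambda$ varies continuously, because $\Pi'$ has constant rank on $Z$. To check the sign, let $\tilde\xi\in Z$ be close to $\xi$. In the coordinates (7) it has $y=0$. The polynomial $\varphi_0$ is positive on a dense subset of a neighborhood of $0$. Hence there are points arbitrarily close to $\tilde\xi$ at which $\Pi$ is a positive multiple of $\lambda(\xi)$. Applying (10) at $\tilde\xi$, we get $\langle\lambda(\tilde\xi),\lambda(\xi)\rangle\ge0$. This proves the claim.

Fix $r_0>0$ such that $Q_3(\xi)=1$ implies $\|\xi\|\ge r_0$. For each integer $j>r_0$, the set $Z_j=\{\xi\in Z\mid\|\xi\|\le j\}$ is compact. Approximating $\lambda$ uniformly, choose a polynomial mapping $\mu_j:K\to\mathbf R^2$ with $\langle\mu_j,\lambda\rangle>0$ on $Z_j$. For all sufficiently small $\varepsilon>0$, the system

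$$\Pi(\xi)+\varepsilon\mu_j(\xi)=0,\qquad Q_3(\xi)=1,\qquad\|\xi\|\le j\tag{11}$$

has no solution. Indeed, otherwise a sequence of solutions with $\varepsilon\to0$ would converge to some $\xi\in Z_j$. Along this sequence $\Pi/\|\Pi\|$ would tend to $-\mu_j(\xi)/\|\mu_j(\xi)\|$, contrary to (10).

Let $\chi_j$ be a smooth function equal to $1$ for $r_0\le\|\xi\|\le j$ and supported in the annulus $r_0/2\le\|\xi\|\le j+1$. Choose $s_j>0$ decreasing so fast that these annuli, scaled by $s_j$, are disjoint and shrink to $0$. Put

$$G_*(v)=Q(v)+\sum_j\varepsilon_js_j^2\,\chi_j(v/s_j)\,\big(\mu_j(v/s_j),\,0\big).$$

Here $\varepsilon_j>0$ is so small that (11) has no solution for $\varepsilon=\varepsilon_j$, and the $j$-th term has $C^j$ norm at most $2^{-j}$. Then $G_*$ is of class $C^\infty$, and all derivatives of $G_*-Q$ vanish at $0$.

If $G_*(v)=s_j^2e_3$ and $\|v\|\le js_j$, then $Q_3(v/s_j)=1$. Thus $\chi_j(v/s_j)=1$ and $v/s_j$ solves (11), which is impossible. Hence every solution of $G_*(v)=s_j^2e_3$ has norm greater than $js_j$. This contradicts Lemma 2(b) and completes the proof. □

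Propositions 1 and 2 give the following result.

**Theorem 2.** *Assume that $k=3$ and (H4) holds.*

*Then* (4) *holds with $\theta=2/3$.*

In arbitrary corank, some improvement of the trivial bound is available when $Q$ is a proper, finite-to-one mapping of nonzero degree.

**Proposition 3.** *Assume that $\dim K=k$, $Q^{-1}(0)=\{0\}$, the degree of $Q$ is nonzero, and every set $Q^{-1}(d)$ is finite.*

*Then* (4) *holds with some $\theta>1/2$.*

*Proof.* Hypothesis (H5) holds, and hence so does (3). For $\|d\|\le2$ and $0<\varepsilon\le1$, the sets

$$W(d,\varepsilon)=\{\xi\mid\|Q(\xi)-d\|<2\varepsilon\}$$

lie in a fixed ball. Let $\rho(\varepsilon)$ be the supremum, over these $d$, of the diameters of their connected components.

We have $\rho(\varepsilon)\to0$ as $\varepsilon\to0$. Otherwise a Hausdorff limit of closures of components would be a connected subset of some $Q^{-1}(d)$ with more than one point. By Hardt's triviality theorem [6, Section 9.3], $\rho$ is semialgebraic. Therefore $\rho(\varepsilon)=O(\varepsilon^{1/m})$ for some $m\geq1$.

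On the boundary of each component, $\|Q-d\|=2\varepsilon$. The degrees of $Q$ at $d$ on the components add up to the degree of $Q$, so one of them is nonzero. The closure of that component serves as $\Omega$ in Definition 1. Now apply Proposition 1. □

## 4. Examples

In the examples below, $\Sigma=\mathbf R$, $A=0$, and the radius of $B$ is less than $1$.

*Example 1.* Let $X=\mathbf R^4$, $Y=\mathbf R^3$, $f(\sigma,x)=x_2$, and

$$F(\sigma,x)=\big(x_2x_3-x_1^3,\ \ x_1x_3-x_2^2,\ \ x_1^2-x_3^2-x_4^2-\sigma\big).$$

Here $k=3$ and $Q(x)=(x_2x_3,\ x_1x_3-x_2^2,\ x_1^2-x_3^2-x_4^2)$.

On the hyperplane $x_1=1$, near the point $(1,0,0,1)$, the functions $x_2$, $y_2=Q_2$ and $y_3=Q_3$ are local coordinates. In these coordinates

$$Q=(x_2^3+x_2y_2,\ y_2,\ y_3).$$

The zero is isolated, and a small value $(\varepsilon,0,0)$ with $\varepsilon\ne0$ has one nearby preimage, which is regular. So the local degree is $\pm1$, and (H5) holds.

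Let $\sigma\ge0$ and $x\in D(\sigma)\cap B$. If $x_1=0$, then $\sigma=0$ and $x=0$. If $x_1\ne0$, the first two equations give $x_3=x_2^2/x_1$ and $x_2^3=x_1^4$. The constraints then become

$$x_2=|x_1|^{4/3},\qquad x_3=\operatorname{sign}(x_1)|x_1|^{5/3},\qquad x_1^2-|x_1|^{10/3}=\sigma+x_4^2.$$

For $\sigma=0$ we get $\|x\|^2=2x_1^2+x_2^2\le3x_1^2$. Hence $f\ge(\|x\|^2/3)^{2/3}$ on $D(0)\cap B$, and QGC holds.

For $\sigma>0$ we have $f=|x_1|^{4/3}\ge\sigma^{2/3}$. Taking $x_4=0$ gives asymptotic equality, so

$$\omega(\sigma)=\sigma^{2/3}(1+o(1))\quad\text{as }\sigma\to0+.$$

Example 1 shows that Theorem 2 is sharp. It also shows that the regular zero in (H1) cannot be replaced by a zero of local degree $\pm1$ on a $k$-dimensional slice.

*Example 2.* Let $X=Y=\mathbf R^4$, let $p,q\ge2$ be integers, and put $f(\sigma,x)=x_4$ and

$$F(\sigma,x)=\big(x_1^2-x_2^2-x_3^2-x_4^2+\sigma,\ \ 2x_1x_2+x_3^{2p}+x_4^{2p},\ \ 2x_1x_3,\ \ 2x_1x_4+x_2^{2q-1}\big).$$

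Here $k=4$, and $Q(x)$ is the square of the quaternion $x$. In particular, $\|Q(x)\|=\|x\|^2$. The value $e_1=(1,0,0,0)$ has the two preimages $\pm e_1$, with Jacobian matrices $\pm2I$ of determinant $16$. So $Q$ has degree $2$, and (H5) holds.

Let $\sigma\ge0$ and $x\in D(\sigma)\cap B$. If $x_3\ne0$, the third equation gives $x_1=0$, and then the second equation fails. Thus $x_3=0$. Eliminating $x_1$ from the second and fourth equations, we obtain

$$x_4^{2p+1}=x_2^{2q}.\tag{12}$$

If $x_2=0$, then $x_4=0$, and the first equation forces $x=0$ and $\sigma=0$. If $x_2\ne0$, then $x_4>0$, and the second and fourth equations are equivalent to (12) together with

$$x_1=-\frac{x_4^{2p}}{2x_2}=-\frac{x_2^{2q-1}}{2x_4}.$$

Using the fraction whose denominator has the larger modulus, we find $|x_1|\le(x_2^2+x_4^2)/2$.

The first equation reads $\sigma=x_2^2+x_4^2-x_1^2$. It follows that $D(0)\cap B=\{0\}$, so QGC holds. For small $\sigma>0$, feasible points exist by continuity along the curve (12), and all of them satisfy $x_2^2+x_4^2=\sigma(1+o(1))$.

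If $q\le p$, then (12) gives $x_2=o(x_4)$. If $q>p$, it gives $x_4=o(|x_2|)$. Consequently

$$\omega(\sigma)=\sigma^{\theta}(1+o(1))\quad\text{as }\sigma\to0+,\qquad\theta=\max\Big\{\frac12,\ \frac q{2p+1}\Big\}.$$

With $p=q=2$, Example 2 shows that the trivial exponent $1/2$ is attained under (H4), by constraints of degree four. Varying $p$ and $q$ gives a dense set of exponents in $[1/2,1]$, all with the same $f$ and the same $Q$.

The mechanism is that $Q^{-1}(-e_1)$ is a whole two-dimensional sphere, so Proposition 3 does not apply. Higher-order terms cannot remove all solutions of $Q(x)=-\sigma e_1$, but they can confine them to the cusp (12), which points to one side. For $p=q=2$, the first adjoint problem of [3] in the direction $d=1$ is to minimize $\xi_4$ subject to $Q(\xi)=-e_1$. Its value $-1$ suggests $\omega(\sigma)\sim-\sigma^{1/2}$, whereas in fact $\omega(\sigma)\sim+\sigma^{1/2}$.

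*Example 3.* In Example 2 take $p=q=2$, and delete the variable $x_3$ and the third equation. Then $k=3$, $x=(x_1,x_2,x_4)$, and $F(\sigma,x)=G_0(x)+\sigma e_1$, where

$$G_0(x)=\big(x_1^2-x_2^2-x_4^2,\ \ 2x_1x_2+x_4^4,\ \ 2x_1x_4+x_2^3\big).$$

The feasible points for $\sigma\ge0$ are the same as before. So QGC holds, and $\omega(\sigma)=\sigma^{1/2}(1+o(1))$ as $\sigma\to0+$.

We verify (H3). On the plane $x_2=0$, the mapping $G_0$ is even. Hence setting $\hat G(x)=G_0(x)$ for $x_2\ge0$ and $\hat G(x)=G_0(-x)$ for $x_2\le0$ defines a continuous even mapping, with $\hat G=Q+O(\|x\|^3)$. For small $y\ne0$ put $t=2\|y\|^{1/2}$. On the sphere $\|x\|=t$,

$$\|\hat G(x)-y-Q(x)\|<t^2=\|Q(x)\|.$$

Suppose that $\hat G-y$ has no zero in the ball $\|x\|\le t$. Deform $Q$ linearly to $\hat G-y$ on the sphere, and then contract the sphere radially. All mappings in this homotopy are even and nonvanishing. So the mapping $\mathbf{RP}^2\to S^2$ induced by $Q/\|Q\|$ is null-homotopic. But $e_1$ is a regular value of this mapping with exactly one preimage, so its degree modulo $2$ is $1$ [10, §4]. This is a contradiction.

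Thus $\hat G$, and hence $G_0$, takes the value $y$ at a point of norm at most $2\|y\|^{1/2}$. This proves (H3). (For degree arguments with even mappings, compare [5].)

Example 3 shows that (H4) cannot be weakened to (H3) in Theorem 2.

We can now collect the results.

**Theorem 3.** *Fix a corank $k\ge0$ and one of the hypotheses (H3), (H4). Let $\theta$ be the corresponding entry of the table in Section 1.*

(a) *Estimate* (4) *holds with this $\theta$ for every problem* (1) *of corank $k$ satisfying the hypothesis.*

(b) *There is a polynomial problem of corank $k$, satisfying the hypothesis and QGC, for which $\omega(\sigma)=\sigma^\theta(1+o(1))$ as $\sigma\to0+$. Its parameter is scalar and enters only as an additive constant in one constraint.*

*Proof.* Assertion (a) follows from Theorems 1 and 2 and from the trivial bound implied by (3).

For (b), consider the following operation: add two variables $u,w$, the constraint $uw=0$, and the term $u^2+w^2$ to the objective. This raises the corank by one, and it preserves $\omega$ and QGC. It also preserves (H5), as one sees by multiplying $U$ by the segment $\{u=1,\ |w|<1\}$.

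For $k\le2$, apply the operation $k$ times to the problem of minimizing $x$ subject to $x-\sigma=0$. The resulting problem satisfies (H1). For $k=3$, use Example 1 under (H4) and Example 3 under (H3). For $k\ge4$, apply the operation $k-4$ times to Example 2 with $p=q=2$, and use Lemma 1. □

## 5. Concluding remarks

The linear upper bound of [3] is a consequence of square-root stability in coranks one and two, and in no larger corank. In corank three, (H4) still gives the exponent $2/3$, because a polynomial of degree at most four can change sign only at a simple or a triple root. In corank four, even QGC together with a quadratic part of nonzero degree and without nontrivial zeros does not improve the exponent $1/2$.

Under (H5), the bounds of Theorems 1 and 2 remain valid when $X$ is a Banach space and $Y$ is finite-dimensional. Restrict the problem to a finite-dimensional subspace that contains $U$ and is mapped by $A$ onto $\operatorname{im}A$. The restricted problem has the same corank and satisfies (H5), and its optimal value bounds $\omega$ from above.

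Theorem 3 concerns the worst case in each corank. We have not determined the best exponent for an arbitrary fixed $Q$, nor whether (H4) implies (H5) when $k\ge3$.

## References

1. Agrachev, A., Lee, P.: Optimal transportation under nonholonomic constraints. Trans. Amer. Math. Soc. **361**, 6019–6047 (2009)
2. Agrachev, A.A., Sachkov, Yu.L.: Control Theory from the Geometric Viewpoint. Springer, Berlin, 2004
3. Arutyunov, A.V., Izmailov, A.F.: Abnormal equality-constrained optimization problems: sensitivity theory. Math. Program. **100**, 485–515 (2004)
4. Arutyunov, A.V., Izmailov, A.F.: Sensitivity analysis for cone-constrained optimization problems under the relaxed constraint qualifications. Math. Oper. Res. **30**, 333–353 (2005)
5. Arutyunov, A.V., Zhukovskiy, S.E.: Properties of surjective real quadratic maps. Sb. Math. **207**, 1187–1214 (2016)
6. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin, 1998
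7. Deimling, K.: Nonlinear Functional Analysis. Springer, Berlin, 1985
8. Eilenberg, S., Niven, I.: The "fundamental theorem of algebra" for quaternions. Bull. Amer. Math. Soc. **50**, 246–248 (1944)
9. Gfrerer, H., Klatte, D.: Lipschitz and Hölder stability of optimization problems and generalized equations. Math. Program. **158**, 35–75 (2016)
10. Milnor, J.W.: Topology from the Differentiable Viewpoint. University Press of Virginia, Charlottesville, 1965
11. Rizzi, L., Rovelli, G.: Topology and regularity of small sub-Riemannian balls under an index condition. arXiv:2610.38962 (2026)
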